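\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spk}{\operatorname{sp}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\TollExp}{\texttt{TollExp}\xspace}
\newcommand{\TollFPL}{\texttt{TollFPL}\xspace}
\newcommand{\BatchVN}{\texttt{BatchVN}\xspace}

\title{Contextual Dueling Bandits\\ with a von Neumann Winner in Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dueling bandits with $K$ actions, an arbitrary class of $N$ policies, and arbitrary, possibly cyclic, preferences. The goal is a von Neumann winner, a randomized policy that no policy in the class can beat. The usual guarantees concern a policy produced after exploration, or an average over time, and the policy that users face in a given round may still lose badly. We show that this can be avoided at almost no statistical cost. With high probability, in \emph{every} round $t$, our learner draws both actions from a policy within $\tilde O(\sqrt{K\ln N/t})$ of being a von Neumann winner. Up to factors logarithmic in $t$, no learner can do better, even after $t$ rounds of unrestricted exploration. We attain this rate in polynomial time given a classification oracle and unlabeled contexts, and in time linear in $N$ given neither. With the oracle alone, we attain it in polynomial time up to a factor $\sqrt K$. No realizability assumption is used.
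\end{abstract}

\noindent\textbf{Keywords:} contextual dueling bandits, last-iterate convergence, oracle efficiency, zero-sum games.

\section{Introduction}

A search engine or language model that learns from pairwise comparisons runs its experiments on its own users. In the dueling-bandits model of this situation \citep{yue09}, the learner repeatedly presents two actions and is told which one won. \citet{dudik15} added contexts and a policy class $\Pi$. Because preferences can be cyclic, they proposed the \emph{von Neumann winner} as the target: a mixture of policies against which no member of $\Pi$ wins more than half the time. The same concept now underlies Nash learning from human feedback \citep{munos24}.

They gave two ways to pursue this target. One explores uniformly and then solves an empirical game with a classification oracle, reaching error $O(K\sqrt{\ln N/t})$ after $t$ rounds. The other has regret $O(\sqrt{KT\ln N})$ but enumerates $\Pi$. Their motivation for regret was that the learner should end up choosing actions that no policy can beat.

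Small regret does not ensure this. In rock--paper--scissors, a learner that presents two rocks, then two papers, then two scissors, and repeats, has bounded regret. Yet in every round some action beats both of its choices with certainty. Only its time average is unbeatable, and it never plays that average.

We therefore ask for the stronger property directly. Can the policy in use be an approximate von Neumann winner in every round? Can it be as accurate as anything obtainable from unrestricted exploration? And can it be computed with a classification oracle?

\xhdr{Contributions.}
Our main result (Theorem~\ref{thm:main}) answers these questions positively. With probability $1-\delta$, simultaneously for all $t$, no policy has an advantage of more than
\[
O\Bigl(\ln^2(2t)\sqrt{K\ln(Nt/\delta)/t}\Bigr)
\]
over the policy deployed in round $t$. This is optimal in $K$, $N$ and $t$ up to powers of $\ln t$. To our knowledge, it is the first last-iterate guarantee at this rate for a general policy class.

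The core is a reduction (Section~\ref{sec:reduction}) in which an inner learner plays against itself while its running average is deployed. The obstacle is the variance of the resulting importance weights. We correlate the two actions of a duel, which turns a product of two importance ratios into a sum. We also charge the inner learner a \emph{toll} for actions that the average rarely plays, at a price that rises in each context with the toll already paid there. This bounds the troublesome part of the variance deterministically, in every context.

With exponential weights as the inner learner we obtain \TollExp (Section~\ref{sec:exp}). The per-context bound also permits a perturbed-leader method, \TollFPL, which runs in polynomial time given the oracle (Section~\ref{sec:fpl}). \TollFPL needs to sample unlabeled contexts. For the case where it cannot, Section~\ref{sec:batch} gives an oracle-efficient algorithm with error $O(K\sqrt{\ln(Nt/\delta)/t})$ in every round. This is the accuracy that \citet{dudik15} obtain by devoting all $t$ rounds to exploration. We leave open whether the optimal dependence on $K$ can be attained efficiently without unlabeled contexts, and whether our rate can be attained with the two actions drawn independently.

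\xhdr{Other related work.}
Last-iterate convergence under bandit feedback has been studied mainly for matrix and tabular Markov games \citep{cai23,fiegel25}. When actions are observed, as they are in a duel, \citet{hait26} obtained the rate $t^{-1/2}$ for matrix games. The closest result to ours is that of \citet{zhang26}, who obtained the optimal $\tilde O(\sqrt{K/t})$, also without contexts. Treating policies as actions in that result gives $\tilde O(\sqrt{N/t})$. We take the idea of deploying a running average from \citet{cai25}, and the idea of combining averaging with a variance-absorbing correction from \citet{zhang26}. The latter also adapts the averaging weights. We cannot do so separately in each context, since that would reweight the contexts and change the game.

\citet{saha22} bound a cumulative best-response regret for contextual dueling bandits, and also allow correlated pairs. Their benchmark is stronger than ours, but they assume a well-specified model of the preferences and an online regression oracle. They identify the agnostic case as a substantial obstacle to existing techniques.

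\TollFPL builds on perturbed leaders \citep{kalai05} and random playout \citep{rakhlin12}. Access to unlabeled contexts is the usual assumption when playout is applied to bandits \citep{rakhlin16,syrgkanis16}. Poisson perturbations were used by \citet{haghtalab22}, and with context-dependent scales by \citet{banihashem26}, who obtain near-optimal expected regret against an oblivious adversary. \citet{buzaglo26} dispense with unlabeled contexts, at regret $T^{2/3}$ in the bandit case. These results concern regret on data collected by the learner's own current policy, and do not control individual rounds of a game.

\section{Contextual duels and the von Neumann winner}

There are $K\ge2$ actions and a class $\Pi$ of $N\ge2$ measurable policies $\pi:\mathcal X\to[K]$. In round $t$, a context $x_t$ and a skew-symmetric matrix $P_t\in[-1,1]^{K\times K}$ are drawn from an unknown joint distribution, independently of the past. The learner sees $x_t$, selects $(a_t,b_t)$, and observes an outcome $o_t\in\{-1,+1\}$ with mean $P_t(a_t,b_t)$. We write $P_x=\E[P\mid x]$.

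A \emph{randomized policy} $p$ plays $a$ in context $x$ with probability $p(x,a)$. We identify a distribution over $\Pi$ with the randomized policy it induces. Define
\[
M(p,q)=\E_x\sum_{a,b}p(x,a)P_x(a,b)q(x,b),
\qquad
\gap(p)=\max_{\pi\in\Pi}M(\pi,p).
\]
The form $M$ is bilinear and skew-symmetric, so every distribution over $\Pi$ has nonnegative gap. It is an \emph{$\eps$-approximate von Neumann winner} if its gap is at most $\eps$. For a function $h(x,a)$ we write $h[p]=\E_x\sum_a p(x,a)h(x,a)$.

\xhdr{Classification oracle.}
Let $e_{x,a}\in\R^\Pi$ be the vector with $e_{x,a}(\pi)=\one{\pi(x)=a}$. We call a real multiple of it a \emph{spike}. Given a finite list of spikes, the oracle returns a policy maximizing their sum. This is cost-sensitive classification. In running times, an arithmetic operation or an evaluation of a returned policy costs one unit.

\section{Learning with a guarantee in every round}

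We say that a learner \emph{deploys} $p_t$ in round $t$ if two conditions hold. First, $p_t$ is fixed before $x_t$ is drawn. Second, given $x_t$ and the entire past, including the learner's own earlier coins, each of $a_t$ and $b_t$ has distribution $p_t(x_t,\cdot)$. The two actions may be correlated. Our goal is to make $\gap(p_t)$ small for all $t$ at once.

This goal covers both scenarios of \citet{dudik15}. The learner can be stopped at any time and return $p_t$. Also, by Azuma's inequality, with probability $1-\delta$ their regret satisfies
\[
\max_{\pi\in\Pi}\frac12\sum_{t=1}^T\bigl[P_t(\pi(x_t),a_t)+P_t(\pi(x_t),b_t)\bigr]
\le\sum_{t=1}^T\gap(p_t)+\sqrt{2T\ln(N/\delta)}.
\]
The sum of gaps further bounds the expected winnings of a challenger who inspects the learner and picks a new policy before every round.

The following benchmark applies even to learners that explore without restriction. Its proof, in Appendix~\ref{app:lower}, adapts the standard arguments of \citet{auer02} and \citet{agarwal12}.

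\begin{proposition}\label{prop:lower}
For all $K\ge2$ and $d,t\ge1$ there is a class of $N=K^d$ policies such that any learner returning a randomized policy after $t$ rounds has expected gap at least $\frac1{16}\min\{1,\sqrt{Kd/t}\}$ on some instance.
\end{proposition}

\section{Sparring behind a running average}\label{sec:reduction}

We divide time into epochs of lengths $n=1,2,4,\dots$. For the epoch of length $n$, set
\[
\delta_0=\frac{\delta}{6n},\quad
\Psi=\ln\frac N{\delta_0},\quad
\eps=\sqrt{\frac{K\Psi}{n}},\quad
\gamma=\frac\eps K,\quad
\eta=\frac\gamma4,\quad
\lambda=\ln(1+n).
\]
Each epoch inherits a \emph{fallback} $w$, which is a distribution over $\Pi$ and is initially a single arbitrary policy. If $\eps>1/2$, we deploy $w$ throughout the epoch and pass it on. From now on assume $\eps\le1/2$. Then
\begin{equation}\label{eq:params}
\gamma\ge1/n,\qquad \lambda\ge1,\qquad \Psi/\gamma=\eps n .
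\end{equation}

Number the rounds of the epoch $t=1,\dots,n$. Before round $t$, an \emph{inner learner} proposes a distribution $q_t$ over $\Pi$. If it has small regret when playing against itself, then the average of its proposals has small gap \citep{freund99}. The proposals themselves may be easy to beat, so we deploy their average and use importance weights to estimate how each policy would do against $q_t$.

\xhdr{Tolls.}
All of the following are functions of the context, which we suppress. Let
\begin{align*}
u_t(a)&=\gamma+\frac1n\sum_{s\le t}q_s(a), &
r_t(a)&=\frac{q_t(a)}{u_t(a)}, &
c_t&=\eps+\frac1{2n\lambda}\sum_{s<t}\ell_s,\\
\tau_t(a)&=\min\{1,c_tr_t(a)\}, &
\ell_t&=\sum_a q_t(a)\tau_t(a), &
A_t&=\{b:\tau_t(b)<1\}.
\end{align*}
Here $r_t$ is the importance ratio, $c_t$ is the price, $\tau_t(a)$ is the toll on action $a$, and $\ell_t$ is the toll paid by the inner learner. We estimate payoffs only against opponents in $A_t$. Their contribution to the variance is measured by
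\[
\chi_t=\sum_{b\in A_t}q_t(b)r_t(b).
\]

\begin{lemma}\label{lem:toll}
For every sequence of proposals, every context, every action $a$ and every $t\le n$,
\[
\text{(a)}\ \sum_{s\le t}r_s(a)\le n\lambda,\qquad
\text{(b)}\ \sum_{s\le t}\tau_s(a)\le\eps n\lambda+\frac12\sum_{s\le t}\ell_s,\qquad
\text{(c)}\ \sum_{s\le t}\chi_s\le4n\lambda^2 .
\]
\end{lemma}

By (b), a fixed action pays at most about half the toll that the inner learner pays. The difference will cover the bias from ignoring opponents outside $A_t$. The bound in (c) has no factor of $K$, and it holds in each context separately.

\xhdr{Correlated duels.}
Define the deployed policy, a partial distribution over pairs, and a known correction:
\begin{align*}
p_t&=\tfrac14u_t+\bigl(1-\tfrac14(\eps+t/n)\bigr)w,\\
J_t(a,b)&=\tfrac14\min\bigl\{u_t(a)q_t(b),\ u_t(b)/K\bigr\}\,\one{b\in A_t},\\
h_t(a)&=\gamma/u_t(a)-4\tau_t(a).
\end{align*}
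Since $\sum_au_t(a)=\eps+t/n$, the vector $p_t$ is a distribution. The row sums and the column sums of $J_t$ are at most $u_t/4\le p_t$, and its total mass $|J_t|$ is at most $1/2$. The term $\gamma/u_t$ in $h_t$ is a confidence bonus as in Exp4.P \citep{beygelzimer11}. The epoch runs as follows, starting from $G_0=0\in\R^\Pi$.

\begin{itemize}\itemsep0pt
\item For $t=1,\dots,n$:
\begin{itemize}\itemsep0pt
\item Obtain $q_t$. Observe $x_t$ and evaluate the quantities above at $x_t$.
\item For each pair $(a,b)$, with probability $J_t(a,b)$: duel $a$ against $b$ and set
\[\hat g_t=o_t\,\frac{q_t(b)}{J_t(a,b)}\,e_{x_t,a}.\]
\item With the remaining probability $1-|J_t|$: draw $a_t$ in proportion to $p_t$ minus the row sums of $J_t$, draw $b_t$ in proportion to $p_t$ minus the column sums, and ignore the outcome. Draw $a\in[K]$ uniformly and set
\[\hat g_t=\frac{K\,h_t(a)}{1-|J_t|}\,e_{x_t,a}.\]
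\item Let $G_t=G_{t-1}+\hat g_t$.
\end{itemize}
\item Pass on $\frac1n\sum_{t\le n}q_t$ as the next fallback.
\end{itemize}

Both marginals of the duel equal $p_t(x_t,\cdot)$, so this deploys $p_t$. Let $\E_t$ denote expectation given the past and $q_t$, before $x_t$ is drawn. Then $\E_t\hat g_t(\pi)=g_t[\pi]$, where
\[
g_t(x,a)=\sum_{b\in A_t}P_x(a,b)q_t(b)+h_t(a)\in[-5,2].
\]
We measure the inner learner by its regret
\[
R_t=\max_{\pi}G_t(\pi)-\sum_{s\le t}g_s[q_s].
\]

\begin{lemma}\label{lem:reduction}
For any inner learner, with probability at least $1-\delta_0$, for all $t\le n$,
\[
\max_{\pi\in\Pi}\sum_{s\le t}M(\pi,q_s)\le R_t+21\,\eps n\lambda^2 .
\]
\end{lemma}

\xhdr{End-to-end guarantees.}
The next two sections give inner learners with $R_t=O(\eps n\lambda^2)$. They yield our main theorem, which is proved in Appendix~\ref{app:reduction} along with the two lemmas above.

\begin{theorem}\label{thm:main}
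There is a universal constant $C$ such that, for every $\delta\in(0,1)$, each of \TollExp and \TollFPL deploys policies satisfying, with probability at least $1-\delta$,
\[
\gap(p_t)\le C\ln^2(2t)\sqrt{\frac{K\ln(Nt/\delta)}{t}}\qquad\text{in every round }t\ge1 .
\]
In round $t$, \TollExp takes time $O(t(N+K)+K^2)$. \TollFPL makes at most $t$ oracle calls and, in expectation, uses $O(t^2\ln^2(2t))$ unlabeled contexts and time polynomial in $t$ and $K$.
\end{theorem}

In particular, the gaps sum to $\tilde O(\sqrt{KT\ln(N/\delta)})$ over the first $T$ rounds. Each $p_t$ is a mixture of policies in $\Pi$, except for weight at most $\eps/4$ on uniformly random actions. Removing that weight gives a distribution over $\Pi$ with the same guarantee, up to the constant.

\section{Playing the inner game with \TollExp}\label{sec:exp}

When $\Pi$ can be enumerated, we let $q_t$ give policy $\pi$ probability proportional to $\exp(\eta G_{t-1}(\pi))$. The following is proved in Appendix~\ref{app:exp}.

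\begin{lemma}\label{lem:exp}
For \TollExp, with probability at least $1-\delta_0$, $R_t\le17\eps n\lambda^2$ for all $t\le n$.
\end{lemma}

\section{Playing the inner game with \TollFPL}\label{sec:fpl}

The efficient learner adds random spikes to $G_{t-1}$ and calls the oracle. A real spike that comes from a duel has height $4\max\{1/u_t(a),Kr_t(b)\}$, and we use one kind of noise for each term. The first term can only decrease with time, so noise of the current height suffices. The second can be large at unpredictable times and contexts. However, Lemma~\ref{lem:toll}(c) limits how often this happens in each context. We can therefore set aside a reserve of noise in advance and use it up as needed.

Let $\Lambda$ be a finite measure on triples $(x,a,y)$ with bounded height $y\ge0$. Define
\[
Z_\Lambda=\sum_i\sigma_iy_ie_{x_i,a_i},
\]
where the triples form a Poisson process of intensity $\Lambda$ and the $\sigma_i$ are independent uniform signs. For functions $m\ge0$ and $s>0$ of $(x,a)$, let $\spk(m,s)$ be the measure that produces spikes of height $s$ at rate $m/s$. That is,
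\[
\int\psi\,d\spk(m,s)=\E_x\sum_a m(x,a)\,\frac{\psi(x,a,s(x,a))}{s(x,a)} .
\]

The \emph{level} of $b\in A_t$ is the least $j\ge0$ with $r_t(b)\le2^j$. Since $r_t(b)<1/c_t\le1/\eps$, it is at most $j^*=\lceil\log_2(1/\eps)\rceil$. Let $d_{t,j}(x)$ be the $q_t$-probability of the actions of level $j$. Define
\begin{align*}
\nu_t&=\spk\bigl(80,\ 128(K+1/u_{t-1})\bigr),\\
\Gamma_t&=\sum_{j=0}^{j^*}\spk\Bigl(16\Bigl[2^{3-j}n\lambda^2-\sum_{s<t}d_{s,j}\Bigr],\ 64K2^j\Bigr).
\end{align*}
The measure $\Gamma_t$ is the reserve. It is nonnegative for all $t\le n+1$ by Lemma~\ref{lem:toll}(c), because $d_{s,0}\le1$ and $d_{s,j}\le2^{1-j}\chi_s$ for $j\ge1$. The proposal in round $t$ is computed as follows.

\begin{itemize}\itemsep0pt
\item Repeat $n$ times independently: draw $Z_{t\nu_t+\Gamma_t}$, and call the oracle on $G_{t-1}+Z_{t\nu_t+\Gamma_t}$.
\item Let $q_t$ be the uniform mixture of the $n$ returned policies.
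\end{itemize}

At any context, the rates of $t\nu_t+\Gamma_t$ sum to at most $n+\sum_j2\cdot4^{-j}n\lambda^2\le4n\lambda^2$. The noise can thus be drawn by thinning a Poisson number of unlabeled contexts with mean $4n\lambda^2$. To compute the rates at a new context, we evaluate the at most $n^2$ stored policies there and replay the recursion for the tolls. This gives the resource bounds in Theorem~\ref{thm:main}. Appendix~\ref{app:fpl} proves the regret bound.

\begin{lemma}\label{lem:fpl}
For \TollFPL, with probability at least $1-2\delta_0$, $R_t\le O(\eps n\lambda^2)$ for all $t\le n$.
\end{lemma}

\section{Doing without unlabeled contexts with \BatchVN}\label{sec:batch}

Our last algorithm changes its policy only between epochs. It combines the low-variance constraints of \citet{agarwal14} with correlated duels and an optimistic bonus. Keep $n$, $\delta_0$ and $\Psi$ as above, and let
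\[
\mu=\min\bigl\{1/(2K),\sqrt{2\Psi/n}\bigr\}.
\]
Its value $\mu'$ in the next epoch satisfies $\mu/2\le\mu'\le\mu$. For a distribution $W$ over $\Pi$, put
\[
W^\mu=(1-K\mu)W+\mu,
\qquad
\beta_{W,\mu}(\pi)=\E_x\frac{\mu}{W^\mu(x,\pi(x))}\in(0,1].
\]
Let $\hat\beta$ be the same quantity averaged over the $n$ contexts of the epoch. Functions of a policy are extended to distributions over $\Pi$ by averaging. Let $c_0$ be the universal constant in Eq.~\eqref{eq:agarwal} below. An epoch that inherits $W$ runs as follows.

\begin{itemize}\itemsep0pt
\item Deploy $p=W^\mu$. Duel each pair $a\ne b$ with probability $J(a,b)=\min\{p(a),p(b)\}/K$, and put the rest of each row's mass $p(a)$ on the diagonal.
\item For each round $i$ with $a_i\ne b_i$, set $\hat P_i(a_i,b_i)=-\hat P_i(b_i,a_i)=o_i/(2J(a_i,b_i))$. All other entries are zero. Let $\hat M(\pi,\rho)=\frac1n\sum_i\hat P_i(\pi(x_i),\rho(x_i))$ and $B=\hat\beta_{W,\mu}$.
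\item If $\mu=1/(2K)$, pass on $W$. Otherwise pass on any $W'$ with $\max_\pi H_{W'}(\pi)\le(20c_0+1)K\mu$, where
\[
H_U(\pi)=\hat M(\pi,U)+B(\pi)-B(U)+10c_0\,\hat\beta_{U,\mu'}(\pi).
\]
\end{itemize}

\begin{theorem}\label{thm:batch}
The first $t$ rounds of \BatchVN can be run with time and oracle calls polynomial in $t$ and $K$, using only the observed contexts. With probability at least $1-\delta$, it satisfies $\gap(p_t)=O(K\sqrt{\ln(Nt/\delta)/t})$ in every round $t\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:batch}.

\appendix

\section{The lower bound (proof of Proposition~\ref{prop:lower})}\label{app:lower}

Take $d$ equally likely contexts, and let $\Pi$ contain all $K^d$ policies. Let $\Delta=\frac14\min\{1,\sqrt{Kd/t}\}$. Draw $\theta\in\Pi$ uniformly and set $P_x(a,b)=\Delta(\one{a=\theta(x)}-\one{b=\theta(x)})$. Then
\[
\gap(p)\ge M(\theta,p)=\Delta\bigl(1-\E_xp(x,\theta(x))\bigr).
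\]
Fix $x$ and the values of $\theta$ elsewhere. Compare the instance in which $\theta(x)=a$ with the null instance in which $P_x=0$. Let $n_a$ be the expected number of duels at $x$ that involve $a$ under the null instance, so that $\sum_an_a\le2t/d$. The KL divergence of the null transcript from the other is at most $-\frac12n_a\ln(1-\Delta^2)\le n_a\Delta^2$. By Pinsker's and Jensen's inequalities, the expectation of $p(x,\theta(x))$ is at most $1/K+\Delta\sqrt{t/(Kd)}\le3/4$. The expected gap is therefore at least $\Delta/4$. \qed

\section{Analysis of the reduction (proof of Theorem~\ref{thm:main})}\label{app:reduction}

We use the following consequence of Ville's inequality. Let $Y_t$ be adapted, let $v_t$ be predictable, and suppose $\eta^{-1}\ln\E_te^{\eta Y_t}\le v_t$. Then with probability at least $1-\delta'$,
\begin{equation}\label{eq:ville}
\sum_{s\le t}Y_s\le\sum_{s\le t}v_s+\frac{\ln(1/\delta')}{\eta}\qquad\text{for all }t.
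\end{equation}
If $|\eta Y_t|\le1$, we may take $v_t=\E_t[Y_t+\eta Y_t^2]$, since $e^z\le1+z+z^2$ for $|z|\le1$. Throughout, $\bar\ell_t=\E_x\ell_t$ and $\bar\chi_t=\E_x\chi_t$.

\subsection{Tolls (proof of Lemma~\ref{lem:toll})}

(a) We have $r_s(a)/n=1-u_{s-1}(a)/u_s(a)\le\ln(u_s(a)/u_{s-1}(a))$. The sum telescopes to at most $\ln(1+1/\gamma)\le\lambda$.

(b) The price is nondecreasing, so $\sum_{s\le t}\tau_s(a)\le c_t\sum_{s\le t}r_s(a)\le c_tn\lambda$. Now substitute the definition of $c_t$.

(c) On $A_s$ we have $r_s=\tau_s/c_s$. Hence $\chi_s\le\ell_s/c_s=2n\lambda z_s$, where $z_s=c_{s+1}/c_s-1$. Since $0\le z_s\le1/(2n\lambda\eps)\le1$, we have $z_s\le2\ln(1+z_s)$. Therefore
\[
\sum_{s\le n}\chi_s\le4n\lambda\ln\frac{c_{n+1}}{c_1}\le4n\lambda\ln(1+1/\eps)\le4n\lambda^2 . \tag*{\qed}
\]

We record two consequences. Let $\kappa_t=\eps(8+\bar\chi_t)$. Parts (a) and (c) give
\begin{equation}\label{eq:sums}
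\sum_{s\le n}(\gamma/u_s)[q_s]=\gamma\,\E_x\sum_a\sum_{s\le n}r_s(a)\le\eps n\lambda,
\qquad
\sum_{s\le n}\kappa_s\le12\,\eps n\lambda^2 .
\end{equation}

\subsection{The size of the estimates}

Write $\hat g_t=y\,e_{x_t,a'}$. If this spike comes from a duel $(a,b)$, then $|y|=4\max\{1/u_t(a),Kr_t(b)\}$ with $r_t(b)<1/\eps$, and $|y|$ times the probability of this event is $q_t(b)$. Otherwise $|y|\le8K$, and $|y|$ times the probability of drawing $a$ in this way is $|h_t(a)|\le4$. As $\eps\le1/2$, in both cases $|y|\le4/\gamma=1/\eta$. Moreover, for every nondecreasing $\varphi\ge0$ and every $a$,
\begin{equation}\label{eq:size}
\E_t\bigl[\,|y|\varphi(|y|)\one{a'=a}\bigm|x_t\bigr]
\le\varphi\Bigl(\frac4{u_t(a)}\Bigr)+4\varphi(8K)+\sum_{b\in A_t}q_t(b)\,\varphi\bigl(4Kr_t(b)\bigr).
\end{equation}
Taking $\varphi(y)=y$ gives, for every policy $\pi$,
\begin{equation}\label{eq:var}
\eta\,\E_t\hat g_t(\pi)^2\le(\gamma/u_t)[\pi]+\kappa_t .
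\end{equation}

\subsection{From regret to gap (proofs of Lemma~\ref{lem:reduction} and Theorem~\ref{thm:main})}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Apply Eq.~\eqref{eq:ville} to $Y_t=-\hat g_t(\pi)$ with $\delta'=\delta_0/N$, and take a union bound. By Eqs.~\eqref{eq:params}, \eqref{eq:sums} and \eqref{eq:var}, with probability at least $1-\delta_0$, for all $\pi$ and $t$,
\[
\sum_{s\le t}(g_s-\gamma/u_s)[\pi]\le G_t(\pi)+16\eps n\lambda^2
\le R_t+\sum_{s\le t}g_s[q_s]+16\eps n\lambda^2 .
\]
Actions outside $A_s$ have toll $1$, so their $q_s$-probability is at most $\ell_s$. Using this, $M(q_s,q_s)=0$, and $\tau_s[q_s]=\bar\ell_s$, we get
\begin{align*}
(g_s-\gamma/u_s)[\pi]&\ge M(\pi,q_s)-\bar\ell_s-4\tau_s[\pi],\\
g_s[q_s]&\le(\gamma/u_s)[q_s]-3\bar\ell_s .
\end{align*}
Therefore
\[
\sum_{s\le t}M(\pi,q_s)\le R_t+\sum_{s\le t}\bigl(4\tau_s[\pi]-2\bar\ell_s\bigr)+\sum_{s\le t}(\gamma/u_s)[q_s]+16\eps n\lambda^2 .
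\]
The first sum on the right is at most $4\eps n\lambda$, by Lemma~\ref{lem:toll}(b) applied to $a=\pi(x)$ in each context $x$. The second is at most $\eps n\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:reduction} with Lemma~\ref{lem:exp} or Lemma~\ref{lem:fpl}. Each epoch fails with probability at most $3\delta_0=\delta/(2n)$, and these probabilities sum to $\delta$. Suppose no epoch fails.

Every epoch then passes on a fallback with gap $O(\eps\lambda^2)$, whatever fallback it inherited. For epochs with $\eps>1/2$ this bound is trivial, as is the same bound on the deployed policy. In the other epochs,
\[
\gap(p_t)\le\frac\eps4+\frac1{4n}\max_\pi\sum_{s\le t}M(\pi,q_s)+\gap(w)\le O(\eps\lambda^2),
\]
because the previous epoch's value of $\eps$ is at most $\sqrt2$ times the current one. The epoch of length $n$ consists of rounds $n,\dots,2n-1$ of the whole process, which gives the stated bound.

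\TollExp stores the earlier proposals and evaluates each of them at $x_t$, which gives its running time. The cost of \TollFPL was bounded in Section~\ref{sec:fpl}.
\end{proof}

\section{Analysis of \TollExp (proof of Lemma~\ref{lem:exp})}\label{app:exp}

Let $\Phi_t=\eta^{-1}\ln\sum_\pi e^{\eta G_t(\pi)}$, which is at least $\max_\pi G_t(\pi)$. Since $|\eta\hat g_t|\le1$, Eq.~\eqref{eq:var} gives
\[
\E_te^{\eta(\Phi_t-\Phi_{t-1})}=\E_{\pi\sim q_t}\E_te^{\eta\hat g_t(\pi)}
\le1+\eta\bigl((g_t+\gamma/u_t)[q_t]+\kappa_t\bigr).
\]
Apply Eq.~\eqref{eq:ville} with $\delta'=\delta_0$, and use $\Phi_0=(\ln N)/\eta$ and Eq.~\eqref{eq:sums}. We obtain $R_t\le\Psi/\eta+\eps n\lambda+12\eps n\lambda^2\le17\eps n\lambda^2$. \qed

\section{Analysis of \TollFPL (proof of Lemma~\ref{lem:fpl})}\label{app:fpl}

\subsection{Comparing perturbations}

Call $\psi(x,a,y)$ a \emph{test function} if it is measurable, nonnegative, convex in $y\ge0$, and zero at $y=0$. Then $\psi/y$ is nondecreasing in $y$. Write $\Lambda\preceq\Lambda'$ if $\int\psi\,d\Lambda\le\int\psi\,d\Lambda'$ for all test functions. In this order $\spk(m,s)$ is increasing in both $m$ and $s$. In particular, $\nu_{t}\preceq\nu_{t-1}$.

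For a convex $f:\R^\Pi\to\R$ and a point $G$, the second difference
\[
\psi_{f,G}(x,a,y)=\tfrac12\bigl[f(G+ye_{x,a})+f(G-ye_{x,a})\bigr]-f(G)
\]
is a test function. Define the potential $F_\Lambda(G)=\E\max_\pi(G+Z_\Lambda)(\pi)$. It is convex, $1$-Lipschitz in the supremum norm, and at least $\max_\pi G(\pi)$. The distribution of a maximizing policy is a subgradient at $G$.

\begin{lemma}\label{lem:noise}
\begin{itemize}\itemsep0pt
\item[(a)] If $\Lambda\preceq\Lambda'$, then $F_\Lambda\le F_{\Lambda'}$.
\item[(b)] Let $(x,a,y)$ be a random triple and let $k\ge1$. If the law of $(x,a,2ky)$ is $\preceq\Lambda'$, then
\[
F_{\Lambda+\Lambda'}(G)\ge F_\Lambda(G)+k\,\E\,\psi_{F_\Lambda,G}(x,a,y).
\]
\item[(c)] Suppose all heights in $\Lambda$ are at most $1/\alpha$, and let $V(\pi)=\int y^2e_{x,a}(\pi)\,d\Lambda$. For any random policy $\hat\pi$, possibly depending on $Z_\Lambda$,
\[
\E Z_\Lambda(\hat\pi)\le\frac{\ln N}\alpha+\alpha\,\E V(\hat\pi).
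\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Add mass at height zero so that the two measures have the same total mass. Both perturbations are then sums of the same Poisson number of independent symmetric spikes. Replace the spikes one at a time. Let $G'$ be $G$ plus all the other spikes. Given $G'$, the spike being replaced raises the expected maximum by the mean of $\psi_{\max,G'}$. This mean does not decrease under the replacement.

(b) By (a), we may assume that $\Lambda'$ is the law of $(x,a,2ky)$. With probability $1-1/e\ge1/2$ its Poisson process has at least one point. By Jensen's inequality, deleting all but the first point does not increase the potential. So the potential rises by at least $\frac12\E\psi_{F_\Lambda,G}(x,a,2ky)\ge k\,\E\psi_{F_\Lambda,G}(x,a,y)$.

(c) For fixed $\pi$, we have $\ln\E e^{\alpha Z_\Lambda(\pi)}=\int(\cosh(\alpha y)-1)e_{x,a}(\pi)\,d\Lambda\le\alpha^2V(\pi)$. By Jensen's inequality,
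\[
\E\bigl[\alpha Z_\Lambda(\hat\pi)-\alpha^2V(\hat\pi)\bigr]
\le\ln\E\sum_\pi e^{\alpha Z_\Lambda(\pi)-\alpha^2V(\pi)}\le\ln N. \qedhere
\]
\end{proof}

\subsection{One round}

Fix the past before round $t$. Let $\hat\pi$ be the oracle's answer on $G_{t-1}+Z$, for a fresh perturbation $Z=Z_{t\nu_t}+Z_{\Gamma_t}$. Let $Q_t$ be its distribution, and set
\[
\omega_t=\frac1t\,\E Z_{t\nu_t}(\hat\pi),
\qquad
f_t=F_{(t-1)\nu_t+\Gamma_{t+1}},
\qquad
f_0=F_{\Gamma_1}.
\]
The function $f_t$ is determined by $q_1,\dots,q_t$, so it is fixed under $\E_t$.

\begin{lemma}\label{lem:round}
Let $m_t=g_t+\gamma/u_t$. Then
\[
\frac1\eta\ln\E_te^{\eta f_t(G_t)}\le f_{t-1}(G_{t-1})+m_t[Q_t]+3\omega_t+\kappa_t .
\]
\end{lemma}

\begin{proof}
Abbreviate $G=G_{t-1}$ and $f=f_t$. Let $F=F_{t\nu_t+\Gamma_t}$ and $F^-=F_{(t-1)\nu_t+\Gamma_t}$. By Lemma~\ref{lem:noise}(a), $f\le F^-\le F$.

Give each point of the process with intensity $t\nu_t$ an independent uniform label in $\{1,\dots,t\}$, unseen by the oracle. This splits $Z_{t\nu_t}$ into independent parts $Z^{(1)},\dots,Z^{(t)}$ of intensity $\nu_t$, each with $\E Z^{(i)}(\hat\pi)=\omega_t$.

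\emph{Step 1: the growth of the noise.}
We have $F(G)=\E(G+Z)(\hat\pi)$. Removing one part gives $F(G)\le F^-(G)+\omega_t$, so $\omega_t\ge0$. For $t\ge2$, removing two parts gives $F(G)\le F_{(t-2)\nu_t+\Gamma_t}(G)+2\omega_t$. Since $\nu_t\preceq\nu_{t-1}$,
\begin{equation}\label{eq:step1}
F(G)\le f_{t-1}(G)+2\omega_t .
\end{equation}
This also holds for $t=1$, where $F^-=f_0$.

\emph{Step 2: a shift by the mean.}
Let $\mathbf m\in\R^\Pi$ have entries $m_t[\pi]$. Then $2\mathbf m=\E[2Km_t(x,a)e_{x,a}]$ for a random context $x$ and a uniform action $a$. Since $|m_t|\le5$, the law of $(x,a,4K|m_t(x,a)|)$ is $\preceq\spk(20,20K)\preceq\nu_t$. By Jensen's inequality and Lemma~\ref{lem:noise}(b) with $k=1$,
\[
\tfrac12\bigl[F^-(G+2\mathbf m)+F^-(G-2\mathbf m)\bigr]
\le F^-(G)+\E\,\psi_{F^-,G}\bigl(x,a,2K|m_t(x,a)|\bigr)\le F(G).
\]
Evaluating at $\hat\pi$ instead of maximizing gives
\[
F^-(G-2\mathbf m)\ge\E\bigl(G-2\mathbf m+Z-Z^{(1)}\bigr)(\hat\pi)=F(G)-2m_t[Q_t]-\omega_t .
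\]
Combining the last two displays,
\begin{equation}\label{eq:step2}
f(G+2\mathbf m)\le F^-(G+2\mathbf m)\le F(G)+2m_t[Q_t]+\omega_t .
\end{equation}

\emph{Step 3: the removed noise dominates the real spike.}
Write $\hat g_t=y\,e_{x_t,a'}$. Let $\psi$ be any test function and let $\varphi=\psi/y$, suppressing the arguments $x,a$. Apply Eq.~\eqref{eq:size} to the function $\varphi(16\,\cdot)$:
\begin{align*}
\E_t\psi(x_t,a',16|y|)
&\le16\,\E_x\sum_a\Bigl[\varphi\Bigl(\frac{64}{u_t(a)}\Bigr)+4\varphi(128K)+\sum_jd_{t,j}\,\varphi(64K2^j)\Bigr]\\
&\le\int\psi\,d(\nu_t+\Gamma_t-\Gamma_{t+1}).
\end{align*}
The second line uses $u_t\ge u_{t-1}$ and $16+64=80$. The measure on the right is exactly the difference between the intensities defining $F$ and $f$. Let $\psi^*=\psi_{f,G}(x_t,a',|y|)$. Lemma~\ref{lem:noise}(b) with $k=8$ gives
\begin{equation}\label{eq:step3}
8\,\E_t\psi^*\le F(G)-f(G).
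\end{equation}

\emph{Step 4: the exponential moment.}
Let $Q'$ be a distribution over $\Pi$ that is a subgradient of $f$ at $G$. Write
\[
X=f(G+\hat g_t)-f(G)=\langle Q',\hat g_t\rangle+D .
\]
The remainder $D$ and the corresponding remainder for $-\hat g_t$ are nonnegative and sum to $2\psi^*$. Hence $0\le D\le2\psi^*$. Since $|X|\le|y|\le1/\eta$,
\[
\eta X^2\le\eta|y||X|\le\eta\langle Q',\hat g_t^{\,2}\rangle+D,
\]
where the square is taken entrywise. With Eq.~\eqref{eq:var}, this gives
\[
\frac1\eta\ln\E_te^{\eta X}\le\E_t[X+\eta X^2]\le\langle Q',\mathbf m\rangle+\kappa_t+4\,\E_t\psi^* .
\]
By convexity and Eq.~\eqref{eq:step2},
\[
\langle Q',\mathbf m\rangle\le\tfrac12\bigl[f(G+2\mathbf m)-f(G)\bigr]
\le\tfrac12\bigl[F(G)-f(G)\bigr]+m_t[Q_t]+\tfrac12\omega_t .
\]
By Eq.~\eqref{eq:step3}, $4\,\E_t\psi^*\le\frac12[F(G)-f(G)]$. Adding $f(G)$, we conclude that
\[
\frac1\eta\ln\E_te^{\eta f(G_t)}\le F(G)+m_t[Q_t]+\tfrac12\omega_t+\kappa_t .
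\]
Eq.~\eqref{eq:step1} completes the proof.
\end{proof}

\subsection{Summing over the epoch}

By Lemma~\ref{lem:round} and Eq.~\eqref{eq:ville}, with probability at least $1-\delta_0$, for all $t\le n$,
\begin{equation}\label{eq:total}
\max_\pi G_t(\pi)\le f_t(G_t)\le f_0(0)+\sum_{s\le t}\bigl(m_s[Q_s]+3\omega_s+\kappa_s\bigr)+4\eps n .
\end{equation}
We bound the terms in turn, using $(\ln N)/\gamma\le\eps n$.

\emph{The reserve.}
The heights in $\Gamma_1$ are at most $64K2^{j^*}\le128/\gamma$. For every policy,
\[
V(\pi)=\sum_{j=0}^{j^*}16\cdot2^{3-j}n\lambda^2\cdot64K2^j=O(Kn\lambda^3).
\]
Lemma~\ref{lem:noise}(c) with $\alpha=\gamma/(128\lambda)$ gives $f_0(0)=O(\eps n\lambda^2)$.

\emph{The growing noise.}
The heights in $s\nu_s$ are at most $256/\gamma$, and $V(\pi)=80\cdot128\,s\,(K+1/u_{s-1})[\pi]$. Also $u_s\le2u_{s-1}$, because $\gamma\ge1/n$. Lemma~\ref{lem:noise}(c) with $\alpha=\gamma/256$ gives
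\[
\omega_s\le\frac{256\,\eps n}{s}+40\eps+80\,(\gamma/u_s)[Q_s].
\]

\emph{The sampling error.}
Let $\Delta_s=\E_x\sum_a|q_s(x,a)-Q_s(x,a)|\in[0,2]$. The proposal $q_s$ averages $n$ independent draws from $Q_s$. So, given the past before these draws, $\Delta_s$ has mean at most $\sqrt{K/n}\le\eps$. By Azuma's inequality, with probability at least $1-\delta_0$,
\[
\sum_{s\le n}\Delta_s\le\eps n+\sqrt{2n\Psi}\le2\eps n .
\]
Every function $h$, even one that depends on $q_s$, satisfies $|h[Q_s]-h[q_s]|\le\|h\|_\infty\Delta_s$. Since $g_s$ and $\gamma/u_s$ are bounded by constants, replacing $Q_s$ by $q_s$ everywhere costs $O(\eps n)$ in total.

Substituting these bounds into Eq.~\eqref{eq:total} yields
\[
R_t\le O(\eps n\lambda^2)+241\sum_{s\le n}(\gamma/u_s)[q_s]+\sum_{s\le n}\kappa_s+768\,\eps n\sum_{s\le n}\frac1s .
\]
By Eq.~\eqref{eq:sums}, the right-hand side is $O(\eps n\lambda^2)$. \qed

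\section{Analysis of \BatchVN (proof of Theorem~\ref{thm:batch})}\label{app:batch}

\subsection{Computing the next policy}

Represent a policy by the unit vector $(\one{\pi(x_i)=a}/\sqrt n)_{i,a}$. We use projected gradient ascent with approximate projections onto the convex hull of these vectors \citep[Section~8 and Appendices~D.3--D.4]{dudik15}. Its analysis uses only a bound $L$ on the Euclidean norm of the gain vectors, each of which may depend on the current iterate. With $I\ge2$ outer and $I$ inner steps, it makes $O(I^2)$ oracle calls, produces explicit mixtures $U_1,\dots,U_I$, and has average regret at most $6L/\sqrt I$.

At step $k$, use $H_{U_k}$ as the gain. Up to an additive constant, this is a linear function of the policy vector, with norm $L=O(K^{3/2}/\mu)$. Since $\hat M$ is skew-symmetric and $U\le2U^{\mu'}$, we have $H_U(U)\le20c_0K\mu$ for every $U$. After polynomially many steps, therefore,
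\[
\frac1I\sum_{k\le I}H_{U_k}(\pi)\le(20c_0+1)K\mu\qquad\text{for all }\pi .
\]
The function $H_U(\pi)$ is convex in $U$, so $W'=\frac1I\sum_kU_k$ meets the requirement.

\subsection{Concentration}

Consider an epoch with $\mu<1/(2K)$, so that $n\mu^2=2\Psi$. Each of the next three statements holds with probability at least $1-\delta_0$. Hence all hold in all such epochs with probability at least $1-\delta$.

First, $|B(\pi)-\beta_{W,\mu}(\pi)|\le\mu$ for all $\pi$, by Hoeffding's inequality.

Second, each summand of $\hat M(\pi,\rho)$ has mean $M(\pi,\rho)$ and magnitude at most $K/(2\mu)$. Its second moment is at most $\frac K{2\mu}(\beta_{W,\mu}(\pi)+\beta_{W,\mu}(\rho))$, because $1/J(a,b)\le K/p(a)+K/p(b)$. Apply Eq.~\eqref{eq:ville} with $2\mu/K$ in place of $\eta$ and $\delta'=\delta_0/N^2$. For all $\pi$ and $\rho$,
\[
M(\pi,\rho)\le\hat M(\pi,\rho)+\beta_{W,\mu}(\pi)+\beta_{W,\mu}(\rho)+K\mu/2 .
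\]

Third, we use Lemma~10 of \citet{agarwal14}. In our notation it gives a universal constant $c_0$ such that, for fixed $\mu'\in(0,1/K]$ and $n$ independent contexts, with probability at least $1-\delta_0$,
\begin{equation}\label{eq:agarwal}
\beta_{U,\mu'}(\pi)\le c_0\Bigl(\hat\beta_{U,\mu'}(\pi)+\frac{\ln(N/\delta_0)}{\mu'n}\Bigr)
\quad\text{for all $\pi\in\Pi$ and all distributions $U$ over $\Pi$.}
\end{equation}
The last fraction is at most $\mu$, because $\mu'\ge\mu/2$.

\subsection{Induction over epochs}

We show that, for a universal constant $C_2\ge44$, every epoch satisfies
\begin{equation}\label{eq:inv}
M(\pi,W)+10\,\beta_{W,\mu}(\pi)\le C_2K\mu\qquad\text{for all }\pi .
\end{equation}
This implies $\gap(W^\mu)\le(C_2+1)K\mu$, which is the theorem.

The left-hand side is at most $11$, so Eq.~\eqref{eq:inv} holds whenever $\mu\ge1/(4K)$. This covers the first epoch and the successor of any epoch with $\mu=1/(2K)$.

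Now suppose it holds in an epoch with $\mu<1/(2K)$. The three concentration statements and the bound on $H_{W'}$ give a universal constant $C_1$, independent of $C_2$, with
\begin{equation}\label{eq:next}
M(\pi,W')+10\,\beta_{W',\mu'}(\pi)\le2B(W')+C_1K\mu\qquad\text{for all }\pi .
\end{equation}
Average Eq.~\eqref{eq:next} over $\pi\sim W$, average Eq.~\eqref{eq:inv} over $\pi\sim W'$, and add the results. The two payoffs cancel by skew-symmetry. Dropping the nonnegative term $\beta_{W',\mu'}$ and using $\beta_{W,\mu}\ge B-\mu$, we obtain
\[
8B(W')\le(C_1+C_2+5)K\mu .
\]
If $C_2\ge5C_1+5$, the right-hand side of Eq.~\eqref{eq:next} is therefore at most $C_2K\mu/2\le C_2K\mu'$. This is Eq.~\eqref{eq:inv} for the next epoch. \qed

\end{document}
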